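# On the Asymptotic Admissibility of Symmetric Goodness-of-Fit Tests for Sparse Multinomial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests of uniformity of a multinomial distribution based on the sum of a function $h$ of the cell frequencies, when the sample size is proportional to the number of cells. We determine which of these tests can be uniformly improved. If the second differences of $h$ are not a Stieltjes moment sequence, then another such test discards a fixed fraction of the sample and is still asymptotically at least as powerful, uniformly over all alternatives. The supremum of these fractions is found exactly. Otherwise $h$ has a Lévy–Khintchine representation, nothing can be saved, and the test is asymptotically most powerful among all symmetric tests against explicit alternatives. The same criterion governs the Pitman, intermediate and Bahadur settings. In particular, the power divergence test with parameter $d>-1$ is admissible in this sense if and only if $d\le1$, that is, if and only if $1+d$ is the index of a stable law.

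## 1. Introduction

Let $n$ independent observations fall into $N$ cells with probabilities $p=(p_1,\dots,p_N)$, and let $\eta_1,\dots,\eta_N$ be the cell frequencies. We test $H_0:p=(N^{-1},\dots,N^{-1})$ in the sparse model, where $N\to\infty$ and $\lambda_n=n/N\to\lambda\in(0,\infty)$. Put
$$y_m=Np_m,\qquad \varepsilon(N)=\frac1N\sum_{m=1}^N(y_m-1)^2 .$$

A test is *symmetric* if it is invariant under permutations of the cells. The symmetric tests in common use are the *$h$-tests*, which reject for large values of
$$S_N^h=\sum_{m=1}^N h(\eta_m),$$
where $h$ is nonlinear. The test does not change if $h$ is multiplied by a positive constant or a linear function is added to it. Thus the power divergence statistics (PDS) of Cressie and Read (1984) correspond to
$$h_d(k)=\frac{k^{1+d}}{d(1+d)}\quad(d>-1,\ d\ne0),\qquad h_0(k)=k\log k .$$
The values $d=1,0,-1/2$ give the chi-square, log-likelihood ratio and Freeman–Tukey tests. The count statistics (CS) are finite linear combinations of the numbers $\mu_r$ of cells with frequency $r$.

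Such tests are compared at a fixed size (Pitman), at an exponentially small size (Bahadur), or at a size tending to zero more slowly (the intermediate approach of Kallenberg, 1983). In the Pitman setting the classical comparison selects the chi-square test as the unique best $h$-test. Mirakhmedov (2022), whose paper is our starting point, extends this comparison to a wide intermediate range.

The shift formula behind these conclusions assumes that $\max_m|y_m-1|\to0$. The condition $\varepsilon(N)\to0$ allows much more. For example, $\sqrt N$ cells may have probability zero, or twice their null probability. For such alternatives the ranking of tests depends on the direction of approach to $H_0$. This raises three questions.

- Which $h$-tests are optimal against some alternative, and against which one?
- Which $h$-tests can be improved against all alternatives at once, and how many observations do they waste?
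- Do the answers depend on the concept of efficiency?

We answer them for every $h$ of at most exponential growth. The answer depends only on whether
$$\Delta^2h(k)=h(k+2)-2h(k+1)+h(k),\qquad k\ge0,$$
is the moment sequence of a measure on $[0,\infty)$. The chi-square, log-likelihood ratio, Freeman–Tukey and empty-cell tests satisfy this condition, and each is optimal against its own alternatives. The PDS with $d>1$ and all other CS do not, and each wastes a positive fraction of the sample whatever the alternative is.

Section 2 reviews earlier work. The results are stated in Section 3, discussed in Section 4 and proved in Section 5. The Appendix contains the auxiliary assertions.

## 2. Brief survey

Let $\xi_\gamma$ be a Poisson variable with mean $\gamma$ and probabilities $\pi_\gamma(k)$. Put $\langle f,g\rangle_\gamma=Ef(\xi_\gamma)g(\xi_\gamma)$, with norm $\|\cdot\|_\gamma$. Let $f^\circ_\gamma$ be $f$ minus its orthogonal projection on the linear functions $c_0+c_1k$, and let $\sigma_\gamma(f)=\|f^\circ_\gamma\|_\gamma$. Since $\sum\eta_m=n$,
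$$\tilde S^f:=N^{-1/2}\big(S_N^f-NEf(\xi_{\lambda_n})\big)=N^{-1/2}\sum_m f^\circ_{\lambda_n}(\eta_m).$$

Every $h$-test is randomized at its critical value so as to have exact size $\alpha$. Its power with $n$ observations is $\beta_n(h,\alpha,p)$. The largest power at $p$ of any symmetric test of size at most $\alpha$ is $\beta_n^*(\alpha,p)$. By averaging over permutations, a nonsymmetric test also has power at most $\beta_n^*(\alpha,p)$ at some rearrangement of $p$. We write $u_\alpha=\Phi^{-1}(1-\alpha)$, and $c,C$ denote positive constants.

If $\max|y_m-1|\to0$, the asymptotic shift of $\tilde S^h/\sigma_\lambda(h)$ is
$$\sqrt{n\lambda_n/2}\;\rho(h,\lambda)\,\varepsilon(N),\tag{2.1}$$
where $\rho(h,\lambda)$ is the limiting null correlation between $S_N^h$ and the chi-square statistic. This gives the Pitman optimality of the chi-square test (Holst, 1972; Ivchenko and Medvedev, 1978).

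Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2022) derive intermediate slopes from (2.1). The latter finds the chi-square test optimal for $\varepsilon(N)\ll n^{-1/3}$, among the PDS and the statistics satisfying Cramér's condition. That paper also describes Ronzhin's result on fixed alternatives, where the best CS of a given order depends on the alternative. Quine and Robinson (1985) compare the chi-square and log-likelihood ratio tests in the Pitman and Bahadur senses.

Recent work mostly concerns the worst alternative at a given distance from $H_0$. The singleton statistic $\mu_1$ was studied by Paninski (2008) and Huang and Meyn (2013), and the total variation statistic by Diakonikolas et al. (2018). Sharp constants were obtained by Gupta and Price (2022), Dang et al. (2023) and Kipnis (2026). The optimal $h$ of Dang et al. has a "log cosh" form, which is related to Theorem 3.3(ii) below.

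Two papers compare tests at individual alternatives. Blanc, Canonne and Waingarten (2025) match the best symmetric test at every $p$, up to a polylogarithmic factor in sample size. Algeri and Khmaladze (2024) show that divisible statistics are dominated by weighted linear statistics against alternatives at distance $n^{-1/2}$, where symmetric statistics have no power. We know of no earlier characterization of the $h$-tests that can be uniformly improved.

We borrow several tools. The cone generated by the functions (3.3) below is the familiar cone of score functions of a mixture model (Lindsay, 1995), and we project on it as in Moreau (1962). Sample sizes are compared by the extrapolation of Good and Toulmin (1956). Gupta and Price (2022) also flatten the tail of $h$ to obtain Gaussian large deviations. The link between infinite divisibility and powers of moment sequences is known, see Berg (2005). The bound on $\beta_n^*$ uses an inequality of Han and Niles-Weed (2024).

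## 3. New results

Let $\mathcal H$ be the class of nonlinear functions on $\{0,1,\dots\}$ such that $|h(k)|\le CA^k$ for some $C$ and $A>1$. Let $\mathcal M$ be the set of nonzero finite measures with compact support in $[0,\infty)$. We use the convention $0^0=1$.

**Definition 3.1.** A function $h\in\mathcal H$ is a *Lévy function* if
$$\Delta^2h(k)=\int_{[0,\infty)}y^k\,\theta(dy),\qquad k\ge0,\tag{3.1}$$
for some measure $\theta$.

The growth condition forces $\theta\in\mathcal M$. Summing (3.1) twice gives
$$h(k)=c_0+c_1k+\int\frac{y^k-1-k(y-1)}{(y-1)^2}\,\theta(dy).\tag{3.2}$$
In the variable $\log y$ this is the Lévy–Khintchine formula. An atom at $1$ is the Gaussian part, and gives the chi-square statistic. An atom at $0$ is the killing term, and gives $\mu_0$.

Define, by continuity at $y=1$,
$$a_{\gamma,y}(k)=\frac{y^ke^{-\gamma(y-1)}-1-(y-1)(k-\gamma)}{(y-1)^2},\qquad D_\gamma f(y)=\langle f,a_{\gamma,y}\rangle_\gamma .\tag{3.3}$$
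The numerator is $(\pi_{\gamma y}/\pi_\gamma)^\circ_\gamma$. Direct calculation gives
$$Ef^\circ_\gamma(\xi_{\gamma y})=(y-1)^2D_\gamma f(y),\qquad \Delta^2a_{\gamma,y}(k)=y^ke^{-\gamma(y-1)},\tag{3.4}$$
$$\langle a_{\gamma,y},a_{\gamma,z}\rangle_\gamma=\frac{e^{\gamma v}-1-\gamma v}{v^2}>0,\qquad v=(y-1)(z-1).\tag{3.5}$$
For $\nu\in\mathcal M$ put $a_{\gamma,\nu}=\int a_{\gamma,y}\,\nu(dy)$ and
$$I_\gamma(\nu)=\|a_{\gamma,\nu}\|_\gamma^2=\sum_{j\ge2}\frac{\gamma^j}{j!}\Big(\int(y-1)^{j-2}d\nu\Big)^2,\qquad x(h,\nu)=\frac{\int D_\lambda h\,d\nu}{\sigma_\lambda(h)}.\tag{3.6}$$
Finally, let
$$\kappa^*=\kappa^*(h,\lambda)=\inf\Big\{\kappa>0:\ x(h,\nu)\le\sqrt{I_{\kappa\lambda}(\nu)}\ \text{ for all }\nu\in\mathcal M\Big\}.\tag{3.7}$$
By the Cauchy–Schwarz inequality, $\kappa^*\le1$.

The range of sizes that we cover depends on the growth of $h$. Suppose that $|h(k)|=O(w(k))$, and define $\ell_N$ by any row of the following table that applies. Case (G1) is Cramér's condition.

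| Case | $w(x)$ | $\ell_N$ |
|---|---|---|
| (G1) | $x\log x$ | $N$ |
| (G2) | $x^{1+d}$, $d>0$ | $(N\log^{2+2d}N)^{1/(1+2d)}$ |
| (G3) | $A^x$ | $\log N\log\log N$ |

Put $\psi(k)=(k+2)\log(k+2)$ and $\mathcal A_N(r)=[e^{-r\ell_N},1/2]$. The main theorem says that $\kappa^*$ is the fraction of the sample needed to reproduce the whole power function of the $h$-test.

**Theorem 3.1.** *Let $h\in\mathcal H$.*

*(i) $\kappa^*(h,\lambda)=1$ if and only if $h$ is a Lévy function.*

*(ii) Let $\kappa^*<\kappa<1$. There are a Lévy function $g$ and constants $b,r>0$ such that, with $g_N=\min\{g,\ b\sqrt{N/\ell_N}\,\psi\}$,*
$$\liminf_{N\to\infty}\ \inf_{\alpha\in\mathcal A_N(r)}\ \inf_p\ \big[\beta_{\lfloor\kappa n\rfloor}(g_N,\alpha,p)-\beta_n(h,\alpha,p)\big]\ge0 .$$
*Here $p$ ranges over the whole simplex. For a fixed size, $g_N$ may be replaced by $g$.*

*(iii) Let $0<\kappa<\kappa^*$. There is $r>0$ such that*
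$$\liminf_{N\to\infty}\ \inf_{\alpha\in\mathcal A_N(r)}\ \sup_p\ \big[\beta_n(h,\alpha,p)-\beta^*_{\lfloor\kappa n\rfloor}(\alpha,p)\big]>0 .$$

**Remark 3.1.** Call the $h$-test *asymptotically inadmissible* if, for some $\kappa<1$, tests of the same size based on $\lfloor\kappa n\rfloor$ observations have power at least $\beta_n(h,\alpha,p)-o(1)$ uniformly in $p$. The competing tests need not be symmetric. By Theorem 3.1, the asymptotically admissible $h$-tests are exactly those generated by Lévy functions, for every $\lambda$. Under Cramér's condition $g_N$ does not depend on $N$, so one function serves for all sizes from $1/2$ down to $e^{-rN}$.

We next identify the alternatives against which a Lévy function is optimal. Let $1\le s_N=o(\sqrt N)$. A sequence of alternatives has *shape $\nu\in\mathcal M$ at scale $s_N$* if $\max_my_m=O(1)$ and
$$\nu_N:=\frac1{s_N\sqrt N}\sum_m(y_m-1)^2\delta_{y_m}\to\nu\quad\text{weakly}.$$
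Then $\varepsilon(N)\asymp s_N/\sqrt N\to0$.

**Theorem 3.2.** *Every $\nu\in\mathcal M$ is the shape of some sequence of alternatives, at every scale. Let $h\in\mathcal H$.*

*(i) If $\alpha_N\to\alpha\in(0,1)$ and the alternatives have shape $\nu$ at scale $1$, then*
$$\beta_n(h,\alpha_N,p)\to\Phi\big(x(h,\nu)-u_\alpha\big),\qquad \beta_n^*(\alpha_N,p)\to\Phi\big(\sqrt{I_\lambda(\nu)}-u_\alpha\big).$$

*(ii) Let $\alpha_N\to0$ with $\log(1/\alpha_N)=o(\ell_N)$, and let the alternatives have shape $\nu$ at scale $u_{\alpha_N}$. Then $\beta_n(h,\alpha_N,p)$ tends to $1$ if $x(h,\nu)>1$ and to $0$ if $x(h,\nu)<1$. The same holds for $\beta^*_n$ with $\sqrt{I_\lambda(\nu)}$ in place of $x(h,\nu)$.*

*(iii) We have $x(h,\nu)=\sqrt{I_\lambda(\nu)}$ if and only if $h$ is a Lévy function and $\nu(dy)$ is proportional to $e^{\lambda y}\theta(dy)$.*

**Remark 3.2.** The condition $\max|y_m-1|\to0$ forces $\nu=c\delta_1$. In that case $s_Nx(h,\nu)$ reduces to (2.1), and (iii) gives the classical optimality of the chi-square test.

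Now consider fixed alternatives. Let $p_m=\int_{(m-1)/N}^{m/N}\varphi(x)dx$, where $\varphi$ is a nonuniform square-integrable density on $[0,1]$. Put
$$q_\varphi(k)=\int_0^1\pi_{\lambda\varphi(x)}(k)\,dx,\qquad K(q)=\sum_kq(k)\log\frac{q(k)}{\pi_\lambda(k)} .$$
Call the $h$-test *Bahadur optimal at $\varphi$* if $\beta_n(h,e^{-rN},p)\to1$ whenever $0<r<K(q_\varphi)$. Part (i) of the next theorem justifies the name.

**Theorem 3.3.** *Let $h\in\mathcal H$ satisfy (G1).*

*(i) $\beta_n^*(e^{-rN},p)$ tends to $1$ if $0<r<K(q_\varphi)$ and to $0$ if $r>K(q_\varphi)$.*

*(ii) The $h$-test is Bahadur optimal at $\varphi$ if and only if $\log(q_\varphi/\pi_\lambda)-th$ is linear for some $t>0$.*

*(iii) The $h$-test is Bahadur optimal at densities arbitrarily close to $1$ in $L_2$ if and only if $h$ is a Lévy function.*

For the classical statistics the criterion gives the following.

**Corollary 3.1.** *(i) The $h_d$-test is asymptotically admissible if and only if $d\le1$. For $-1<d<1$ it is asymptotically most powerful among symmetric tests at the shapes*
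$$\nu(dy)=c\,\frac{e^{\lambda y}(1-y)^2}{y\,|\log y|^{2+d}}\,dy,\qquad0<y<1.\tag{3.8}$$

*(ii) The only asymptotically admissible test based on a CS is the empty-cell test. For $\lambda>1$, the test based on the total variation statistic $\sum|\eta_m-\lambda|$ is asymptotically inadmissible.*

*(iii) For the singleton test, which rejects for small $\mu_1$, we have $\kappa^*=\gamma/\lambda$, where $\gamma>0$ solves*
$$e^\gamma-1-\gamma=\frac{\lambda^3}{e^\lambda-1+\lambda-\lambda^2}.$$

## 4. Concluding remarks

**Stable laws.** For a Lévy function and $t>0$ there is a random variable $Y\ge0$ with $e^{th(k)}=EY^k$; see the proof of Theorem 3.3. For $h_d$ with $d\le1$, one may take $-\log Y$ stable with index $1+d$ and totally skewed to the right (Samorodnitsky and Taqqu, 1994, Proposition 1.2.12). The boundary $d=1$ therefore corresponds to the normal law. The same proof shows that the log-likelihood ratio and Freeman–Tukey tests are Bahadur optimal at densities whose values follow exponentially weighted log-stable laws, of indices $1$ and $1/2$.

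**Finite samples.** If $Y_1,\dots,Y_N$ are independent copies of $Y$, then $\exp(tS_N^h)=E\prod Y_m^{\eta_m}$, where the expectation is over the $Y_m$. This is proportional to the likelihood ratio of the mixture with $p_m=Y_m/\sum Y_l$, weighted by $(\sum Y_l)^n$. So a Lévy function gives an exact Neyman–Pearson test for all $n$, $N$ and $\alpha$. The inadmissibility of the other tests is a large-$N$ effect. For fixed $n$ and $N$, a nonrandomized test with convex $h$ has a convex acceptance region and is admissible (Stein, 1956).

**The functional $\rho$.** At the optimal shape of a Lévy function $h$, the shift of the chi-square statistic is $\rho(h,\lambda)$ times that of the $h$-test. Hence for $d<1$ the table of $\rho(h_d,\lambda)$ in Mirakhmedov (2022) can be read in both directions. It gives the loss of the $h_d$-test at the shape $\delta_1$, and also the loss of the chi-square test at the shape (3.8).

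**The size of the loss.** Taking $\nu=\delta_1$ in (3.7) gives $\kappa^*\ge\rho(h,\lambda)$, so a PDS with $d$ slightly above $1$ wastes little. For CS the loss can be large. Corollary 3.1(iii) gives the following values.

Table 1. The singleton test.

| $\lambda$ | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $\kappa^*$ | 0.915 | 0.726 | 0.508 | 0.227 |

The following questions are not settled here.

- We do not treat the models $\lambda_n\to0$ and $\lambda_n\to\infty$. There $\rho(h_d,\lambda_n)\to1$ for all $d$, so a classification of the PDS would need a finer comparison.
- Theorem 3.1 does not cover sizes below $e^{-r\ell_N}$. It also compares powers only up to $o(1)$, and says nothing about the rate at which they tend to one.

## 5. Proofs

All limit statements remain valid along subsequences of $N$. We use the following observation twice.

**(R)** Suppose that a property of $(N,\alpha)$ holds eventually along every sequence with $N\to\infty$, $\alpha\to0$ and $\log(1/\alpha)=o(\ell_N)$. Then for some $r>0$ it holds whenever $N\ge1/r$ and $e^{-r\ell_N}\le\alpha\le r$.

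Indeed, counterexamples for $r=1,1/2,1/3,\dots$ would form such a sequence.

**Proof of Theorem 3.2.** Suppose first that $\nu=\sum c_j\delta_{z_j}$ is a finite sum with all $z_j\ne1$. Set $y_m=z_j$ in $\lfloor c_js_N\sqrt N/(z_j-1)^2\rfloor$ cells. Give the other cells the common value that makes $\sum y_m=N$. This value is $1+O(s_N/\sqrt N)$, so these cells contribute mass $O(s_N/\sqrt N)$ to $\nu_N$. Hence $\nu_N\to\nu$. A general $\nu$ is obtained by weak approximation on a fixed compact set and a diagonal choice.

*Part (iii).* Equality in the Cauchy–Schwarz inequality means that $h_\lambda^\circ$ is a positive multiple of $a_{\lambda,\nu}$. Both functions are orthogonal to the linear functions, so this holds exactly when the same relation holds between their second differences. Now use (3.4).

*The power of the $h$-test.* Apply Assertion 3 with $B>\max y_m$. It gives
$$\tilde S^h=s_N\int D_{\lambda_n}h\,d\nu_N+T_N,$$
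where $T_N$ is asymptotically $N(0,\sigma^2_\lambda(h))$. The integral tends to $\sigma_\lambda(h)x(h,\nu)$. The critical value of $\tilde S^h$ tends to $\sigma_\lambda(h)u_\alpha$ in case (i), by Assertion 3 under $H_0$. In case (ii) it is asymptotic to $\sigma_\lambda(h)u_{\alpha_N}$, by Assertion 4(ii). This proves the claims about $\beta_n(h,\cdot,\cdot)$.

The lower bounds for $\beta_n^*$ follow. In (i) take $h=a_{\lambda,\nu}$, and in (ii) take a bounded $h$ close to $a_{\lambda,\nu}$ in norm.

*The upper bound for $\beta_n^*$.* Put $\gamma=(n+n^{2/3})/N$, and consider independent frequencies with laws $q_m=\pi_{\gamma y_m}$. Given a symmetric test, apply it to a random subsample of size $n$ if the total is at least $n$, and accept otherwise. The new test is symmetric, its size is no larger, and its power is smaller by $o(1)$. Its power does not change if the $q_m$ are randomly permuted.

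Since $\sum(y_m-1)=0$,
$$\bar q:=N^{-1}\sum_m q_m=\pi_\gamma\,(1+ta_{\gamma,\nu_N}),\qquad t=s_N/\sqrt N .$$
Eventually half of the $y_m$ lie in $[1/2,3/2]$, so $\bar q(k)\ge c2^{-k}\pi_\gamma(k)$. Also $|q_m(k)-\pi_\gamma(k)|\le|y_m-1|C^{k+1}\pi_\gamma(k)$. Therefore
$$\frac1N\sum_{m,k}\frac{(q_m(k)-\bar q(k))^2}{\bar q(k)}\le\frac1N\sum_{m,k}\frac{(q_m(k)-\pi_\gamma(k))^2}{\bar q(k)}=O(\varepsilon(N))\to0 .$$
By Assertion 1(iii), it suffices to bound the power of tests of $\pi_\gamma^{\otimes N}$ against $\bar q^{\otimes N}$.

Let $\Lambda$ be the log-likelihood ratio in this problem. The functions $a_{\gamma,\nu_N}$ have mean zero under $\pi_\gamma$, obey a common exponential bound, and converge pointwise to $a_{\lambda,\nu}$. Write $I=I_\lambda(\nu)$. In case (i), Taylor expansion and the central limit theorem show that $\Lambda$ is asymptotically $N(-I/2,I)$ under the null. The Neyman–Pearson power therefore tends to $\Phi(\sqrt I-u_\alpha)$.

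In case (ii) write $u=u_{\alpha_N}$. For $v\ge-1$,
$$0\le(1+v)\log(1+v)-v\le v^2,\qquad(1+v)\log^2(1+v)\le v^2 .$$
Hence, by dominated convergence, $\Lambda$ has mean $(I+o(1))u^2/2$ and variance $O(u^2)$ under the alternative. If $I<s<1$, the power is at most
$$\alpha_Ne^{su^2/2}+P\{\Lambda>su^2/2\},$$
which tends to zero because $\alpha_N\le e^{-u^2/2}$. ∎

**Proof of Theorem 3.1.** Normalize $h$ so that $\sigma_\lambda(h)=1$. By (3.6),
$$I_{s\gamma}(\nu)\le s^2I_\gamma(\nu),\qquad0<s\le1.\tag{5.1}$$
For $0<\kappa\le1$ put
$$h^{[\kappa]}(k)=\sum_{j=0}^k\binom kj\kappa^{-j}(1-1/\kappa)^{k-j}h(j),\qquad f_\kappa=(h^{[\kappa]})^\circ_{\kappa\lambda}.$$
Then $|h^{[\kappa]}(k)|\le C((A+1)/\kappa)^k$. Interchanging sums gives $Eh^{[\kappa]}(\xi_{\kappa x})=Eh(\xi_x)$ for all $x\ge0$. By (3.3), $(y-1)^2D_\gamma f(y)$ is the difference between $y\mapsto Ef(\xi_{\gamma y})$ and its tangent at $y=1$. Consequently
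$$D_{\kappa\lambda}f_\kappa=D_\lambda h.\tag{5.2}$$
As $\kappa\to1$, dominated convergence gives $f_\kappa\to h^\circ_\lambda$ pointwise and $\|f_\kappa\|_{\kappa\lambda}\to1$.

*Proof of part (i).* If $h$ is a Lévy function, Theorem 3.2(iii) and (5.1) give $\kappa^*=1$.

Conversely, let $\kappa^*=1$. For each $\kappa<1$ there is $\nu_\kappa$ with $I_{\kappa\lambda}(\nu_\kappa)=1$ and $x(h,\nu_\kappa)>1$. Write $a_\kappa=a_{\kappa\lambda,\nu_\kappa}$. By (5.2), $\langle f_\kappa,a_\kappa\rangle_{\kappa\lambda}>1$, so
$$\|f_\kappa-a_\kappa\|^2_{\kappa\lambda}\le\|f_\kappa\|^2_{\kappa\lambda}-1\to0\qquad(\kappa\to1).$$
Thus $\Delta^2a_\kappa\to\Delta^2h$ pointwise. Each $\Delta^2a_\kappa$ is a Stieltjes moment sequence by (3.4). By Assertion 1(i), so is $\Delta^2h$.

*Proof of part (ii).* Put $\gamma=\kappa\lambda$ and $\gamma_n=\lfloor\kappa n\rfloor/N$. Let $\eta'_m$ be the frequencies in the smaller sample. We abbreviate $h^\circ=h^\circ_{\lambda_n}$ and $g_N^\circ=(g_N)^\circ_{\gamma_n}$. Fix $C_0$ with $|h^\circ(k)|\le C_0A^k$, and set
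$$L=1+3A^2\lambda,\qquad R=A^{2L/\gamma}.$$

*Step 1: the function $g$.* We construct a Lévy function $g$ such that
$$\sigma_\gamma(g)<1,\qquad D_\gamma g(y)>\max\{D_\lambda h(y),0\}\ \text{ for all }y\ge0,\qquad g(k)/R^k\to\infty.\tag{5.3}$$

Let $\mathcal K$ be the closure of $\{a_{\gamma,\nu}:\nu\in\mathcal M\}$ in $L_2(\pi_\gamma)$. It is a closed convex cone. The projection $f^*$ of $f_\kappa$ on $\mathcal K$ satisfies
$$\|f^*\|_\gamma^2=\langle f_\kappa,f^*\rangle_\gamma,\qquad\langle f^*-f_\kappa,a\rangle_\gamma\ge0\quad(a\in\mathcal K).$$
The second relation and (5.2) give $D_\gamma f^*\ge D_\lambda h$. Take $\kappa'\in(\kappa^*,\kappa)$. By (3.7), (5.1) and (5.2), we have $\langle f_\kappa,a\rangle_\gamma\le(\kappa'/\kappa)\|a\|_\gamma$ on $\mathcal K$. The first relation now gives $\|f^*\|_\gamma<1$.

Choose $z>R$ with $\gamma(z-1)>\lambda A$, and then $\delta>0$ with $\|f^*+\delta a_{\gamma,z}\|_\gamma<1$. Since $|D_\lambda h(y)|\le Ce^{\lambda Ay}$, (3.5) shows that $\delta D_\gamma a_{\gamma,z}>D_\lambda h$ on some half-line $(y_0,\infty)$. Put
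$$g=a_{\gamma,\nu}+\delta a_{\gamma,z},$$
where $a_{\gamma,\nu}$ is close to $f^*$ in norm.

For every $\nu$, (3.5) gives $D_\gamma g>0$ everywhere and $D_\gamma g>D_\lambda h$ on $(y_0,\infty)$. On $[0,y_0]$,
$$D_\gamma g(y)-D_\lambda h(y)\ge\delta D_\gamma a_{\gamma,z}(y)-\|a_{\gamma,\nu}-f^*\|_\gamma\|a_{\gamma,y}\|_\gamma .$$
If the approximation is close enough, the right side is positive on $[0,y_0]$ and $\|g\|_\gamma<1$. Finally, $a_{\gamma,\nu}$ is convex and $a_{\gamma,z}(k)\sim cz^k$. This proves (5.3).

*Step 2: constants.* For $y\ge2$ put $\omega(y)=C_1w(Ly)$. Take $C_1\ge1$ so large that
$$\omega(y)\ge y,\qquad h^\circ(k)\le\omega(y)-2C_0\quad\text{for }k\le Ly.\tag{5.4}$$
Let $\bar\omega(y)=\min\{\omega(y),\sqrt{N\ell_N}\}$.

For $b\ge1$ and large $N$, we have $|g_N|\le|g|$ and $g_N\ge\min\{g,\psi\}$. The first bound gives $|g_N^\circ(k)-g_N(k)|\le C(1+k)$, and the second shows that $g_N$ grows faster than linearly. So there are $k_0$ and $C_2$, independent of $b$ and $N$, such that $g_N^\circ\ge-C_2$ everywhere and $g_N^\circ(k)\ge g_N(k)/2$ for $k\ge k_0$.

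Let $k\ge\gamma y/2$. Since $\omega(y)=O(A^{Ly})$ and $R^k\ge A^{Ly}$, (5.3) gives $g(k)\ge4\omega(y)$ for large $y$. Assertion 2 gives $b\sqrt{N/\ell_N}\,\psi(k)\ge4\bar\omega(y)$ for large $b$. Hence there is $B\ge\max\{2,C_2\}$ such that, for all large $b$ and $N$,
$$g_N^\circ(k)\ge\bar\omega(y)\big(2-3\,\mathrm I\{k<\gamma y/2\}\big),\qquad y>B,\ k\ge0.\tag{5.5}$$
By Chernoff's bound we may enlarge $B$ so that also
$$P\{\eta'_m<\gamma y_m/2\}\le e^{-cy_m}\le1/6\qquad\text{if }y_m>B.\tag{5.6}$$

Fix this $B$. As $b\to\infty$, $\|g_N-g\|_{\gamma_n}\to0$ uniformly in large $N$. By (5.3) and continuity, we can therefore fix $b$ so that, for large $N$,
$$D_{\gamma_n}g_N\ge\max\{D_{\lambda_n}h,\ c\}\ \text{ on }[0,B],\qquad\sigma':=\lim\sigma_{\gamma_n}(g_N)\in(0,1).\tag{5.7}$$
The limit exists because $g_N$ is independent of $N$ in case (G1) and tends to $g$ in the other cases.

*Step 3: heavy cells.* Take an arbitrary sequence of alternatives, and let $J=\{m:y_m>B\}$. Put $Z_m=C_0A^{\eta_m}\mathrm I\{\eta_m>Ly_m\}$. For large $N$,
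$$EZ_m^2\le C_0^2e^{-Ly_m}E(eA^2)^{\eta_m}\le C_0^2\exp\{(eA^2\lambda_n-L)y_m\}\le C_0^2 .$$
By (A.1), $\sum_JZ_m$ has mean at most $C_0|J|$ and variance at most $C_0^2|J|$. Chebyshev's inequality gives $\sum_JZ_m\le2C_0|J|+O_P(1)$. Together with (5.4), this yields
$$\sum_Jh^\circ(\eta_m)\le\sum_J\omega(y_m)+O_P(1).\tag{5.8}$$

Next put $W=\sum_J\bar\omega(y_m)$, and sum the right side of (5.5) over $J$ with $k=\eta'_m$ and $y=y_m$. By (5.6) this sum has mean at least $3W/2$. By (A.1), its variance is at most
$$9\sum_J\bar\omega(y_m)^2e^{-cy_m}\le9\omega(M)W+9e^{-cM}W^2$$
for every $M\ge2$. Along subsequences with $W\to\infty$ the variance is thus $o(W^2)$, and the sum exceeds $W$ with probability tending to one. The sum is always at least $-W$, which covers subsequences with bounded $W$. Therefore
$$\sum_Jg_N^\circ(\eta'_m)\ge W-O_P(1).\tag{5.9}$$

*Step 4: comparison of powers.* Define the nonnegative number
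$$M_N=N^{-1/2}\Big[\sum_{m\notin J}(y_m-1)^2D_{\gamma_n}g_N(y_m)+\sum_{m\in J}\omega(y_m)\Big].$$
Either $W=\sum_J\omega(y_m)$ or $W\ge\sqrt{N\ell_N}$. Hence (5.7)–(5.9) give
$$\tilde S^h\le M_N+T_N+o_P(1),\qquad\tilde S^{g_N}\ge\min\{M_N,\sqrt{\ell_N}\}+T'_N-o_P(1).\tag{5.10}$$
Here $\tilde S^{g_N}$ is computed from the smaller sample, and $T_N,T'_N$ are the sums of Assertion 3 for the two statistics. Both are $O_P(1)$.

Let $\alpha_N\in\mathcal A_N(r)$ be arbitrary, with $r$ chosen below. Passing to subsequences, we may assume that $\alpha_N\to\alpha$ and $M_N\to M\in[0,\infty]$.

Suppose that $\alpha>0$. The two critical values tend to $u_\alpha$ and $\sigma'u_\alpha$. If $M=\infty$, the power of the $g_N$-test tends to one. If $M<\infty$, then (5.4) and (5.7) give
$$\sum_{m\notin J}(y_m-1)^2+\sum_Jy_m=O(\sqrt N),$$
so $\sum|p_m-N^{-1}|\to0$. By (5.10) and Assertion 3,
$$\limsup\beta_n(h,\alpha_N,p)\le\Phi(M-u_\alpha)\le\Phi(M/\sigma'-u_\alpha)\le\liminf\beta_{\lfloor\kappa n\rfloor}(g_N,\alpha_N,p).$$
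This argument applies equally with $g$ in place of $g_N$.

Suppose that $\alpha=0$, and write $u=u_{\alpha_N}$. Fix $\sigma'<v_1<v_2<v_3<1$. By Assertion 4 and (R), we can choose $r\le1/2$, independently of the sequences, so that eventually the critical value of $\tilde S^{g_N}$ is at most $v_1u$ and that of $\tilde S^h$ is at least $v_3u$. Note that $u^2\le2\log(1/\alpha_N)\le\ell_N$.

Along subsequences with $M_N\le v_2u$, (5.10) shows that the power of the $h$-test tends to zero. Along those with $M_N>v_2u$, it shows that the power of the $g_N$-test tends to one. This proves part (ii).

*Proof of part (iii).* By (3.7) and homogeneity in $\nu$, there is $\nu\in\mathcal M$ with
$$\sqrt{I_{\kappa\lambda}(\nu)}<1<x(h,\nu).$$
Apply Theorem 3.2 to the $h$-test with $n$ observations and to $\beta^*$ with $\lfloor\kappa n\rfloor$ observations. By its part (ii) and (R), there is $r\in(0,1/2)$ such that the supremum over $p$ is at least $1/2$ for $e^{-r\ell_N}\le\alpha\le r$ and large $N$. By its part (i) and compactness, the supremum is eventually bounded away from zero for $\alpha\in[r,1/2]$. ∎

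**Proof of Theorem 3.3.** A symmetric test is a function of $\hat q=(\mu_k/N)_{k\ge0}$. The possible values $q$ of $\hat q$ correspond to partitions of $n$. So there are $e^{o(N)}$ of them, and each has $O(\sqrt N)$ nonzero entries. Stirling's formula gives, uniformly in $q$,
$$P_0\{\hat q=q\}=\frac{N!}{\prod_k(Nq(k))!}\cdot\frac{\prod_k\pi_\lambda(k)^{Nq(k)}}{\pi_{N\lambda}(n)}=e^{-NK(q)+o(N)}.\tag{5.11}$$
In particular, $P_0\{K(\hat q)\ge s\}\le e^{-sN+o(N)}$.

Under the alternative, $E\hat q(k)\to q_\varphi(k)$, because the cell averages of $\varphi$ converge to $\varphi$ almost everywhere. By (A.2), $\hat q(k)\to q_\varphi(k)$ in probability. Also $E\sum k(k-1)\hat q(k)\le\lambda_n^2\int\varphi^2$. On each set $\{q:\sum k^2q(k)\le C\}$, both $K(q)$ and $\sum hq$ are continuous under pointwise convergence. Hence, in probability,
$$K(\hat q)\to K(q_\varphi),\qquad S^h_N/N\to\sum hq_\varphi.\tag{5.12}$$

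*Part (i).* For $r<K(q_\varphi)$, reject for large $K(\hat q)$. For $r>K(q_\varphi)$, note that by (5.11) a symmetric test of size $e^{-rN}$ rejects at $q$ with probability at most $e^{N(K(q)-r)+o(N)}$. Now use (5.12).

*Part (ii).* Put $l=\log(q_\varphi/\pi_\lambda)$. If $l-th$ is linear, the $h$-test is based on $\sum l\hat q$. This statistic is at most $K(\hat q)$, and it tends to $K(q_\varphi)$ under the alternative. So the test is Bahadur optimal.

Suppose instead that no such $t>0$ exists. The function $l$ is nonlinear, since $q_\varphi$ has mean $\lambda$ and variance greater than $\lambda$. Let $\mathcal Z$ be the space of finitely supported sequences $\zeta$ with $\sum\zeta(k)=\sum k\zeta(k)=0$. Then $h$ and $l$ define nonzero linear functionals on $\mathcal Z$ that are not positive multiples of each other. So there is $\zeta\in\mathcal Z$ with
$$\sum h\zeta>0>\sum l\zeta,$$
and we may take it integer-valued.

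For small $s>0$, $q=q_\varphi+s\zeta$ is a distribution with $\sum hq>\sum hq_\varphi$ and $K(q)<K(q_\varphi)$. By the convergence of $\hat q$, there are possible values $q_N\to q_\varphi$ with bounded second moments. Then $q_N+\lfloor sN\rfloor\zeta/N$ is also a possible value for large $N$, and it tends to $q$.

Take $K(q)<r<K(q_\varphi)$. By (5.11), the critical value of $S_N^h/N$ at size $e^{-rN}$ is at least $\sum hq-o(1)$. By (5.12), the power tends to zero.

*Part (iii).* Let $h$ be a Lévy function. By (3.2) it is a pointwise limit of functions $c_0+c_1k+\sum_jb_jz_j^k$ with $b_j>0$ and $z_j\ge0$. Expanding the exponential and using Assertion 1(i), we find that $e^{th(k)}=EY_t^k$ for some $Y_t\ge0$.

For small $t$, (G1) implies that $\sum_k z^ke^{th(k)}/k!=Ee^{zY_t}$ is finite for all $z>0$. Choose $z=z_t$ so that the distribution
$$q(k)=\frac{z^ke^{th(k)}}{k!\,Ee^{zY_t}}=\frac{E\big[e^{zY_t}\pi_{zY_t}(k)\big]}{Ee^{zY_t}}$$
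has mean $\lambda$. Let $\varphi_t$ be the quantile function of $zY_t/\lambda$ under the law weighted by $e^{zY_t}$. Then $\varphi_t$ is a density and $q=q_{\varphi_t}$. It is nonuniform because $h$ is nonlinear.

As $t\to0$, we have $z_t\to\lambda$ and
$$\lambda^2\int\varphi_t^2=\sum k(k-1)q(k)\to\lambda^2 .$$
So $\varphi_t\to1$ in $L_2$. By part (ii), the $h$-test is Bahadur optimal at each $\varphi_t$.

Conversely, suppose that it is Bahadur optimal at densities $\varphi_j\to1$, with constants $t_j$ in part (ii). The sequences
$$q_{\varphi_j}(k)/\pi_\lambda(k)=\int_0^1\varphi_j^ke^{-\lambda(\varphi_j-1)}dx$$
are Stieltjes moment sequences and tend to $1$ pointwise. Hence $t_j\Delta^2h\to0$, so $t_j\to0$. Each $e^{t_jh}$ is a Stieltjes moment sequence, since it differs from the displayed one by a geometric factor. Applying $\Delta^2$ multiplies the representing measure by $(y-1)^2$. Therefore $\Delta^2h=\lim t_j^{-1}\Delta^2e^{t_jh}$ is a Stieltjes moment sequence. ∎

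**Proof of Corollary 3.1.** (i) For $d=1$ we have $\theta=\delta_1$. For $-1<d<1$,
$$h_d''(x)=x^{d-1}=\frac1{\Gamma(1-d)}\int_0^\infty e^{-sx}s^{-d}ds,$$
and so
$$\Delta^2h_d(k)=\frac1{\Gamma(1-d)}\int_0^\infty e^{-sk}(1-e^{-s})^2s^{-2-d}ds .$$
Substituting $y=e^{-s}$ gives (3.1), and Theorem 3.2 gives (3.8). For $d>1$ we have $\Delta^2h_d(k)\sim k^{d-1}$. This is not a Stieltjes moment sequence, since such a sequence is either bounded or grows at least exponentially.

(ii) For all these statistics $\Delta^2h(k)=0$ for large $k$. Then (3.1) forces $\theta=c\delta_0$, which gives the empty-cell test. For $h(k)=|k-\lambda|$ with $\lambda>1$, the second difference at $k=\lceil\lambda\rceil-1\ge1$ is nonzero, so (3.1) fails.

(iii) For $h(k)=-\mathrm I\{k=1\}$,
$$\sigma^2_\lambda(h)=\lambda e^{-2\lambda}(e^\lambda-1+\lambda-\lambda^2),\qquad D_\lambda h(0)=\lambda^2e^{-\lambda}.$$
The equation for $\gamma$ thus says that $x(h,\delta_0)^2=I_\gamma(\delta_0)$. Hence $\gamma/\lambda\le\kappa^*\le1$.

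Let $g$ be the positive multiple of $a_{\gamma,0}$ with $\|g\|_\gamma=\sigma_\lambda(h)$, and put $\Psi(y)=(y-1)^2(D_\gamma g(y)-D_\lambda h(y))$. Then $\Psi(0)=\Psi(1)=\Psi'(1)=0$, and
$$e^{\gamma y}\Psi''(y)=c-\lambda^2(2-\lambda y)e^{-(\lambda-\gamma)y}.$$
The right side increases on $[0,2/\lambda]$ and is positive afterwards. By Rolle's theorem it vanishes at some $y_1\in(0,1)$. So $\Psi$ is concave on $[0,y_1]$ and convex beyond, which gives $\Psi\ge0$. It follows that
$$\int D_\lambda h\,d\nu\le\langle g,a_{\gamma,\nu}\rangle_\gamma\le\sigma_\lambda(h)\sqrt{I_\gamma(\nu)}$$
for every $\nu$. Hence $\kappa^*\le\gamma/\lambda$. ∎

## Appendix

The first assertion collects known results.

**Assertion 1.** *(i) Stieltjes moment sequences, that is, moment sequences of measures on $[0,\infty)$, are closed under sums, products and finite pointwise limits.*

*(ii) If $f$ is bounded, then $\tilde S^f$ is asymptotically $N(0,\sigma^2_\lambda(f))$ under $H_0$.*

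*(iii) Let $q_1,\dots,q_N$ be distributions with average $\bar q$, and suppose that $\tau=N^{-1}\sum_m\chi^2(q_m\|\bar q)<1$. Let $Q$ be the average of $q_{i_1}\otimes\dots\otimes q_{i_N}$ over all permutations $(i_1,\dots,i_N)$. Then $\chi^2(Q\|\bar q^{\otimes N})\le\tau/(1-\tau)$.*

In (i), products correspond to products of independent variables. Closure under limits follows from Stieltjes' characterization by positive semidefinite Hankel matrices (Shohat and Tamarkin, 1943). For (ii) see Holst (1972) or Mirakhmedov (2022, Proposition 2.1).

For (iii), Han and Niles-Weed (2024, Section 1.2) show that
$$1+\chi^2(Q\|\bar q^{\otimes N})\le\prod_{j\ge2}(1-\tau_j)^{-1},$$
where $1=\tau_1>\tau_2\ge\dots\ge0$ are the eigenvalues of the matrix with entries $N^{-1}\sum_kq_l(k)q_m(k)/\bar q(k)$. Taking the trace gives $\sum_{j\ge2}\tau_j=\tau$, and (iii) follows.

**Assertion 2.** *For each $L\ge1$ there is $C$ such that, for large $N$,*
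$$\min\{w(Lx),\sqrt{N\ell_N}\}\le C\sqrt{N/\ell_N}\;x\log x,\qquad x\ge2 .$$
*In cases (G2) and (G3), the solution $k_N$ of $w(Lk_N)=\sqrt{N\ell_N}$ satisfies $k_N\log k_N\asymp\ell_N$.*

*Proof.* Case (G1) is immediate. In case (G2) we have $k_N\asymp\ell_N/\log N$, and in case (G3) we have $k_N\asymp\log N$. This gives the last claim, and hence the inequality for $x\ge k_N$. For $x\le k_N$, use the facts that $w(Lx)/(x\log x)$ is eventually increasing and that $\ell_N\le N$. ∎

**Assertion 3.** *Let $f_N\to f$ pointwise with $|f_N(k)|\le CA^k$, and let $B>1$. Write $f_N^\circ=(f_N)^\circ_{\lambda_n}$ and*
$$T_N=N^{-1/2}\sum_{m:\,y_m\le B}\big[f_N^\circ(\eta_m)-(y_m-1)^2D_{\lambda_n}f_N(y_m)\big].$$
*Then $ET_N^2=O(1)$ uniformly in $p$. If $\sum|p_m-N^{-1}|\to0$, then $T_N$ is asymptotically $N(0,\sigma_\lambda^2(f))$.*

*Proof.* Let $y_m\le B$. Replace the $n$ Bernoulli summands of $\eta_m$, one at a time, by Poisson variables with the same mean. Each replacement changes $Ef_N^\circ(\eta_m)$ by $O(p_m^2)$. By (3.4), $ET_N=O(N^{-1/2})$.

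For $l\ne m$, the conditional law of $\eta_l$ given $\eta_m$ decreases stochastically in $\eta_m$. Hence
$$\operatorname{cov}(F(\eta_l),G(\eta_m))\le0\quad\text{if $F,G$ are both nondecreasing or both nonincreasing.}\tag{A.1}$$
Expand an arbitrary function $F$ in the indicators $\mathrm I\{k\ge j\}$. By Minkowski's inequality and (A.1), for any set $J$ of cells,
$$\Big(\operatorname{Var}\sum_JF(\eta_m)\Big)^{1/2}\le\sum_{j\ge1}|F(j)-F(j-1)|\Big(\sum_JP\{\eta_m\ge j\}\Big)^{1/2}.\tag{A.2}$$
Since $P\{\eta_m\ge j\}\le(\lambda_nB)^j/j!$ when $y_m\le B$, we obtain $ET_N^2=O(1)$.

Now let $\tau=\frac12\sum|p_m-N^{-1}|\to0$, and put $F(k)=f_\lambda^\circ(\min\{k,M\})$. By (A.2), replacing $f_N^\circ$ by $F$ changes $T_N$ by a term whose limiting variance is arbitrarily small for large $M$. There are $o(N)$ cells with $y_m>B$, and by (A.2) their contribution to $S_N^F$ has variance $o(N)$. Also $\sigma_\lambda(F)\to\sigma_\lambda(f)$ as $M\to\infty$. So it suffices to show that $N^{-1/2}(S_N^F-ES_N^F)$ has the same limit law under $p$ as under $H_0$.

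Take independent pairs $(X_i,X_i')$, $i\le n$, with $X_i\sim p$, $X'_i$ uniform and $P\{X_i\ne X'_i\}=\tau$. Let $V$ be the difference between the values of $S_N^F$ on the two samples. Deleting the $i$-th pair changes $V$ by a bounded amount. It leaves $V$ unchanged unless $X_i\ne X_i'$, or $X_i'\in\{X_j,X'_j\}$ for some $j\ne i$ with $X_j\ne X'_j$. This event has probability at most $\tau+2\lambda_n\tau$. The Efron–Stein inequality gives $\operatorname{Var}V=O(n\tau)=o(N)$. Assertion 1(ii) completes the proof. ∎

**Assertion 4.** *Let $x=x_N\to\infty$.*

*(i) Let $f_N$ be as in Assertion 3, with $f$ nonlinear. If $f_N\le b_N\psi$, where $b_N\ge1$ and $xb_N=o(\sqrt N)$, then*
$$\log P_0\{\tilde S^{f_N}\ge x\}\le-(1+o(1))\frac{x^2}{2\sigma_\lambda^2(f)} .$$

*(ii) If $h\in\mathcal H$ and $x^2=o(\ell_N)$, then $\log P_0\{\tilde S^h\ge x\}\sim-x^2/(2\sigma^2_\lambda(h))$.*

Under Cramér's condition, part (ii) is due to Ivchenko and Mirakhmedov (1995).

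*Proof.* Let $\mathcal Z$ be as in the proof of Theorem 3.3. Let $Q$ be the law of $N$ independent variables with distribution $q=\pi_{\lambda_n}+t\zeta$, where $\zeta\in\mathcal Z$ is fixed and $t\to0$. Let $\Sigma$ be their sum. For $\zeta=0$, conditioning $Q$ on $\Sigma=n$ gives $P_0$.

The distribution $q$ has mean $\lambda_n$, variance tending to $\lambda$ and bounded third moment. Since $q(0)q(1)$ is bounded below, its characteristic function has modulus at most $e^{-cs^2}$ for $|s|\le\pi$. Fourier inversion gives $Q\{\Sigma=n\}\sim(2\pi n)^{-1/2}$. It also shows that a sum of at least $\delta N$ of the variables has atoms of size $O(N^{-1/2})$. Consequently,
$$Q\{E\mid\Sigma=n\}\le C_\delta\,Q\{E\}\tag{A.3}$$
for every event $E$ that depends on at most $(1-\delta)N$ coordinates.

(i) Write $\sigma=\sigma_\lambda(f)$. If $0<s=O(x/\sqrt N)$, then $sf_N^\circ\le\psi/2$ eventually. We have $e^v-1-v\le\frac12v^2\max\{1,e^v\}$ and $\sum_k C^ke^{\psi(k)/2}/k!<\infty$. Dominated convergence gives
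$$\log E\exp\{sf_N^\circ(\xi_{\lambda_n})\}\le s^2(\sigma^2+o(1))/2 .$$

Split the cells into groups of sizes $\lfloor\delta N\rfloor$ and $N-\lfloor\delta N\rfloor$. If $\tilde S^{f_N}\ge x$, then the sum of $f_N^\circ(\eta_m)$ is at least $\sqrt\delta\,x\sqrt N$ over the first group or at least $(1-\sqrt\delta)x\sqrt N$ over the second. By (A.3) and Chernoff's bound, each event has probability at most
$$C_\delta\exp\{-(1-\sqrt\delta)^2(1+o(1))x^2/(2\sigma^2)\}.$$
Now let $\delta\to0$.

(ii) Write $\sigma=\sigma_\lambda(h)$. In case (G1) the upper bound follows directly from (i). In the other cases, take $k_N$ from Assertion 2 with $L=1$, and put $f_N(k)=h(k)\mathrm I\{k\le k_N\}$. Then (i) applies with $b_N=C\sqrt{N/\ell_N}$. Since $k_N\log k_N\asymp\ell_N\gg\log N$,
$$P_0\{\max_m\eta_m>k_N\}\le e^{-c\ell_N},\qquad N\,E|(h-f_N)(\xi_{\lambda_n})|\to0 .$$
This gives the upper bound.

For the lower bound, fix $\delta>0$ and choose $\zeta\in\mathcal Z$ with
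$$\sum h\zeta=1,\qquad\sum\zeta^2/\pi_\lambda\le(1+\delta)/\sigma^2 .$$
Such a $\zeta$ is obtained by truncating $\pi_\lambda h^\circ_\lambda/\sigma^2$, correcting its values at $0$ and $1$, and rescaling. Take $t=(1+\delta)x/\sqrt N$.

Under $Q$, the sum $N^{-1/2}\sum h^\circ_{\lambda_n}(\eta_m)$ has mean $(1+\delta)x$ and bounded variance. The log-likelihood ratio of $Q$ to $\pi_{\lambda_n}^{\otimes N}$ has mean at most $((1+\delta)^3+o(1))x^2/(2\sigma^2)$ and variance $O(x^2)$.

Apply Chebyshev's inequality and (A.3) to each half of the coordinates. Given $\Sigma=n$, with probability tending to one, $\tilde S^h\ge x$ and the log-likelihood ratio is at most $(1+\delta)^4x^2/(2\sigma^2)$. The two probabilities of $\Sigma=n$ are asymptotically equal. Hence, for large $N$,
$$P_0\{\tilde S^h\ge x\}\ge\tfrac12\exp\{-(1+\delta)^4x^2/(2\sigma^2)\}.$$
Letting $\delta\to0$ completes the proof. ∎
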